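\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[margin=1in]{geometry}

\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\avec}{{\bf a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Number of Observation Nodes in Almost All\\ Boolean Networks of Large Indegree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean network (BN) is observable from a set of nodes if the time series at these nodes determines the initial state. We study how many observation nodes are needed when the wiring is arbitrary and the functions are typical. Each of the $n$ nodes has $K$ prescribed inputs, where $K$ is sufficiently large, and every entry of every truth table is independently $1$ with a fixed probability $p$. We prove that, with overwhelming probability, at least $\left(1-H(p)/2-O(K^{-1/10})\right)n$ nodes must be observed, where $H$ is the binary entropy. The known entropy argument gives only about $(1-H(p))n$. For $p=1/2$, that is, for almost all BNs on the given wiring, we obtain the lower bound $\max\{\nu,n-\nu\}-O(K^{-1/10})n$, where $\nu$ is a variant of the maximum matching number of the wiring. Explicit wirings asymptotically attain this bound, so the best wiring needs $(1/2+o(1))n$ observation nodes as $K\to\infty$ and $n/K\to\infty$. If all outdegrees equal $K$, nearly every node must be observed, in contrast to generic linear systems. The lower bounds remain valid when the wiring is chosen after the functions are known, provided that $n\le 2^{2^{K^{3/4}}}$. For $p\neq1/2$, a gap remains between our lower and upper bounds.
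\end{abstract}

\section{Introduction}
A Boolean network (BN) is specified by a wiring, which lists the regulators of each node, and by one Boolean function per node. Kauffman \cite{kauffman} introduced BNs as models of gene regulation and drew both ingredients at random. In applications, the wiring is usually better known than the functions, and it need not resemble a random graph. It is therefore natural to fix the wiring and ask what holds for typical functions.

We ask this question for observability, which means that the initial state can be recovered from the time series at a set of observation nodes. Much of the literature concerns testing a given BN \cite{laschov} or selecting observation nodes for it \cite{weiss1,weiss2}. Sun, Ching and Akutsu \cite{sun} began the study of how the number of observation nodes depends on the class of functions. For BNs with $n$ nodes and $K$ inputs per node, they showed that AND/OR functions require nearly all nodes when $K$ is large, that $\lceil n/K\rceil$ nodes can suffice for nested canalyzing functions, and that one node can suffice for XOR functions. They later showed that one node can also suffice for threshold functions \cite{sun2}. Their main lower bound technique, which builds on \cite{guo}, uses information entropy. If each function takes the value $1$ on a fraction $p$ of its inputs, it shows that $(1-H(p))n$ observation nodes are necessary, where $H$ is the binary entropy. However, these classes contain a vanishing fraction of all Boolean functions. A typical function is nearly balanced, and for such functions the entropy bound is nearly zero.

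For linear systems, the corresponding question has a classical answer. By the theory of Lin \cite{lin} and of Liu, Slotine and Barab\'asi \cite{liu}, a generic linear system on a strongly connected wiring needs $\max\{n-\nu_1,1\}$ observation nodes, where $\nu_1$ is the size of a maximum matching. Thus a large matching makes observation easy. Gadouleau \cite{gadouleau} showed that $\nu_1$ also governs the size of the image of a finite dynamical system, both in the best case and, over large alphabets, on average. One might therefore expect that a typical BN on a well designed wiring can be observed from few nodes.

In this paper, we show that this expectation fails for every wiring of large indegree. The results are summarized in Table~\ref{tab:summary}. There, $\nu\le\nu_1$ is a variant of the matching number (Definition~\ref{def:nu}), $\Delta$ is the maximum outdegree, and $H_2(p)=-\log_2(p^2+(1-p)^2)$. We follow the terminology of \cite{sun}, with wirings in the place of BNs: a general lower bound holds for every wiring, and a best case upper bound holds for some wiring.

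\begin{table}[ht!]
\centering
\caption{Summary of results. The bias $p$ is fixed, $K\to\infty$, terms $o(n)$ are omitted, and all bounds hold with high probability. The upper bounds use block wirings with a growing number of blocks.}
\label{tab:summary}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|c|c|l|}
\hline
 & bias & observation nodes & characteristic\\ \hline
Theorem \ref{thm:lower} & any $p$ & $(1-H(p)/2)n$ & General lower bound\\ \hline
Theorem \ref{thm:lower} & $p=1/2$ & $\max\{\nu,n-\nu\}$ & General lower bound\\ \hline
Corollary \ref{cor:degree} & $p=1/2$ & $\max\{1/2,K/\Delta\}\,n$ & General lower bound\\ \hline
Corollary \ref{cor:degree} & any $p$ & $n$ & Lower bound for every wiring with $\Delta=K$\\ \hline
Theorem \ref{thm:upper} & $p=1/2$ & $\max\{\nu,n-\nu\}$ & Best case upper bound for $\nu/n=K/d$, any integer $d\ge K$\\ \hline
Corollary \ref{cor:best} & any $p$ & $(1-H_2(p)/2)n$ & Best case upper bound, tight for $p=1/2$\\ \hline
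Theorem \ref{thm:adaptive} & any $p$ & $(1-H(p)/2)n$ & Lower bound for all wirings at once, if $n\le 2^{2^{K^{3/4}}}$\\ \hline
\end{tabular}}
\end{table}

First, Theorem~\ref{thm:lower} shows that for typical functions each unobserved node costs at least two bits of entropy, whereas the argument of \cite{sun} charges one. For $p=1/2$, about half of the nodes must be observed, however the network is wired. Moreover, a large matching is an obstacle to observation. On a strongly connected regular wiring, one node suffices for a generic linear system, but almost every BN needs nearly all nodes. Next, Theorem~\ref{thm:upper} shows that for $p=1/2$ the lower bound is asymptotically attained throughout the range of $\nu/n$. Finally, Theorem~\ref{thm:adaptive} shows that tailoring the wiring to the functions does not break the lower bound unless $n$ is doubly exponential in a power of $K$. We note that a lower bound of $n/2$ was proved in \cite{sun2} for real-valued ReLU networks. Its cause, the loss of rank when units are inactive, is different from the one studied here.

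The factor two comes from the birthday paradox, and it is easy to see when all nodes read the same inputs (Example~\ref{ex:birthday}). The difficulty is to prove it for an arbitrary wiring. With $u$ unobserved nodes and $p=1/2$, the birthday heuristic predicts about $2^{2u-n}$ pairs of unobserved values with the same successor. This is fewer than the $2^u$ pairs of equal values, so counting does not produce a pair of distinct states. In addition, two states that differ at few nodes feed identical inputs to many functions, so the relevant events are strongly dependent. We overcome this with a comparison argument. We show that a suitable group of random functions is at least as likely to leave some pair undistinguished as a constraint that pins a set of variables in the \emph{first} member of the pair. The freedom in the first member thus removes about $u$ functions, and the entropy argument, applied to the second member, removes about $u$ more.

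\section{Preliminaries}
We write $[a,b]=\{a,a+1,\ldots,b\}$ and $V=[1,n]$. For a vector $\xvec$ and a set $B$ of coordinates, $\xvec_B$ denotes the restriction of $\xvec$ to $B$.

A \emph{wiring} $G$ of indegree $K$ gives each node $i\in V$ an ordered list of $K$ literals on distinct nodes. We denote the set of these input nodes by $\Gamma_i$, and we allow $i\in\Gamma_i$. The pairs $(v,i)$ with $v\in\Gamma_i$ are the \emph{arcs} of $G$. Given functions $f_1,\ldots,f_n:\{0,1\}^K\to\{0,1\}$ and a set $S_0\subseteq V$ of \emph{observation nodes}, we consider the synchronous BN
\[
x_i(t+1)=f_i(\xvec(t))\quad(i\in V),\qquad \yvec(t)=\xvec(t)_{S_0},
\]
where $f_i(\xvec)$ means $f_i$ evaluated on the literals listed for $i$.

\begin{definition}
The BN is \emph{observable} from $S_0$ if, for some $T$, the sequence $\yvec(0),\ldots,\yvec(T)$ determines $\xvec(0)$. The minimum size of such a set $S_0$ is denoted by $m^*$.
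\end{definition}

If two distinct states agree on $S_0$ and have the same successor, then the BN is not observable from $S_0$. As in the entropy bound of \cite{sun}, this is the only obstruction that we use.

\begin{definition}
Let $0<p<1$. A Boolean function is \emph{$p$-random} if the entries of its truth table are independent and each equals $1$ with probability $p$. A \emph{$p$-random BN} on $G$ has independent $p$-random functions $f_1,\ldots,f_n$.
\end{definition}

For $p=1/2$, this is the uniform distribution on the BNs with wiring $G$. For a fixed wiring, the order and the signs of the literals do not affect the distribution, so we ignore them until Section~\ref{sec:adaptive}. We put $p_1=p$, $p_0=1-p$, and
\[
H=-p_0\log_2p_0-p_1\log_2p_1,\qquad H_2=-\log_2(p_0^2+p_1^2),\qquad \lambda=-\log_2\min\{p_0,p_1\}.
\]
Then $0<H_2\le H\le1$, and $H_2=H=1$ when $p=1/2$.

\begin{example}\label{ex:birthday}
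Let $p=1/2$. Suppose that all nodes read the same $K$ nodes and that exactly these $K$ nodes are unobserved. Their $2^K$ values have independent uniform successors in $\{0,1\}^n$. The entropy argument only requires $n\ge K$, but the successors are likely to be distinct only when $n$ reaches about $2K$.
\end{example}

\begin{definition}\label{def:nu}
Let $\Lambda=\lceil\sqrt K\rceil$. Take a largest set of arcs of $G$ in which every node has indegree and outdegree at most $\Lambda$. Its size divided by $\Lambda$ is the \emph{thick matching number} $\nu=\nu(G)$.
\end{definition}

With $\Lambda$ replaced by $1$, this would be the usual matching number $\nu_1$. By K\H{o}nig's edge colouring theorem, $\nu\le\nu_1\le n$. The next proof also shows that $\nu$ is obtained from one maximum flow computation.

\begin{proposition}\label{prop:nu}
Let $G$ have indegree $K$ and maximum outdegree $\Delta$.
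\begin{enumerate}
\item[(i)] We have $\nu\ge Kn/\Delta$.
\item[(ii)] There are $J,A\subseteq V$ with $|J|+|A|\le\nu$ such that every node outside $A$ is an input of fewer than $\Lambda$ nodes outside $J$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a left and a right copy of $V$. Join a source to each left node, and each right node to a sink, with capacity $\Lambda$. Join left $v$ to right $i$ with capacity $1$ if $v\in\Gamma_i$. By integrality, the maximum flow has value $\Lambda\nu$. Since $\Delta\ge K\ge\Lambda$, we can send $\Lambda/\Delta$ along each of the $Kn$ arcs, which proves (i).

For (ii), take a minimum cut and let $J$ be the set of right nodes on the source side. Let $d_v$ be the number of nodes outside $J$ that read $v$. The capacity $\Lambda\nu$ of the cut is at least $\Lambda|J|+\sum_v\min\{\Lambda,d_v\}$, so we can take $A=\{v:d_v\ge\Lambda\}$.
\end{proof}

We use two standard tail bounds. By Hoeffding's inequality \cite{hoeffding}, a sum of at most $t$ independent variables with values between $0$ and $\lambda$ exceeds its mean by $a>0$ or more with probability at most $\exp(-2a^2/(\lambda^2t))$. By the Chernoff bound, a sum of independent indicators with mean at most $\mu$ is at least $\mu+a$ with probability at most $\exp(-a^2/(2\mu+a))$.

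\section{Systems consisting of random functions}\label{sec:systems}
In this section, we study a single update step and give two sufficient conditions for two states to have the same image. The bias $p$ is fixed and $K$ is sufficiently large in terms of $p$. We use the parameters
\[
k=\lfloor K^{1/10}\rfloor,\quad \eps=1/k,\quad L=k^4,\quad D_0=(1-3\eps)L,\quad D=\lfloor D_0/H\rfloor,\quad \gamma=K^{-10}.
\]
Note that $k^5\le\Lambda\le k^7$, and that $e^{-ck}$ is eventually smaller than any fixed power of $1/K$ for each $c>0$.

A \emph{system} consists of disjoint finite sets $U$ and $S$ of \emph{hidden} and \emph{observed} variables, and a finite set $\mathcal G$ of \emph{gates}. Each gate $g$ has a set $\Gamma_g\subseteq U\cup S$ of at most $K$ inputs and a $p$-random function $f_g$ of these inputs. The functions are independent. Let
\[
\Omega=\{(\xvec,\xvec'):\ \xvec,\xvec'\in\{0,1\}^{U\cup S},\ \xvec\ne\xvec',\ \xvec_S=\xvec'_S\}.
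\]
For $J\subseteq\mathcal G$, define
\begin{align*}
C(J)&=\{(\xvec,\xvec')\in\Omega: f_g(\xvec)=f_g(\xvec')\text{ for all }g\in J\},\\
E(J)&=\{(\xvec,\xvec')\in\Omega: \xvec_{\Gamma_g}=\xvec'_{\Gamma_g}\text{ for all }g\in J\}.
\end{align*}
The set $C(J)$ is random, and it always contains the fixed set $E(J)$. A \emph{collision} is an element of $C(\mathcal G)$.

For random subsets $\mathcal A$ and $\mathcal A'$ of $\Omega$, we write $\mathcal A\succeq\mathcal A'$ if
\[
\Pr[\mathcal A\cap Q\ne\emptyset]\ge\Pr[\mathcal A'\cap Q\ne\emptyset]\qquad\text{for every fixed }Q\subseteq\Omega.
\]
The first lemma is a replacement argument of a kind familiar from percolation theory; see McDiarmid \cite{mcdiarmid}.

\begin{lemma}\label{lem:replace}
Let $\mathcal A_1,\ldots,\mathcal A_r$ be independent, let $\mathcal A'_1,\ldots,\mathcal A'_r$ be independent, and suppose that $\mathcal A_j\succeq\mathcal A'_j$ for all $j$. Then $\Pr[\bigcap_j\mathcal A_j\ne\emptyset]\ge\Pr[\bigcap_j\mathcal A'_j\ne\emptyset]$.
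\end{lemma}
\begin{proof}
We may assume that the two families are independent of each other. Replace the sets one at a time. When replacing $\mathcal A_j$ by $\mathcal A'_j$, condition on the other $r-1$ current sets and let $Q$ be their intersection.
\end{proof}

Next we describe the sets of gates that will be replaced.

\begin{definition}
A \emph{$d$-assignment} of a set $J$ of gates into a set $B$ of variables is a family of sets $B_g\subseteq\Gamma_g\cap B$ $(g\in J)$, each of size $L$, such that every variable lies in at most $d$ of them.
\end{definition}

Given an assignment and $I\subseteq J$, put $B_I=\bigcup_{g\in I}B_g$ and $b(I)=|B_I|$. We call $I$ \emph{basic} if $I\ne\emptyset$ and $b(I)\ge k^3|I|$, and we put
\[
\overline I=\{g\in J:|B_g\setminus B_I|<k^3\}.
\]
The next lemma describes an arbitrary set of gates by a small subset, in the manner of Kleitman and Winston \cite{kleitman}.

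\begin{lemma}\label{lem:basic}
Fix a $d$-assignment of $J$. For every nonempty $J'\subseteq J$, there is a basic $I$ with $I\subseteq J'\subseteq\overline I$. Moreover, every basic $I$ satisfies $|\overline I|\le(1-2\eps)b(I)$ if $d=D_0$, and $H|\overline I|\le(1-2\eps)b(I)$ if $d=D$.
\end{lemma}
\begin{proof}
Singletons are basic, so $J'$ has a maximal basic subset $I$. If some $g\in J'$ were outside $\overline I$, then $I\cup\{g\}$ would be a larger basic set. This proves the first assertion. Each $g\in\overline I$ has $|B_g\cap B_I|\ge L-k^3=(1-\eps)L$, so $(1-\eps)L|\overline I|\le d\,b(I)$. The second assertion follows from $1-3\eps\le(1-\eps)(1-2\eps)$.
\end{proof}

The following lemma is the main step. It replaces a group of gates, with high probability, by a condition that does not involve $\xvec'$ at all.

\begin{lemma}\label{lem:pin}
Let $J$ be a set of at most $K^2$ gates with a $D$-assignment into $B$. Let $\xi$ be uniform in $\{0,1\}^B$. Using an independent coin, define
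\[
\mathcal A'=\begin{cases}\{(\xvec,\xvec')\in\Omega:\xvec_B=\xi\}&\text{with probability }1-\gamma,\\ E(J)&\text{with probability }\gamma.\end{cases}
\]
Then $C(J)\succeq\mathcal A'$.
\end{lemma}
\begin{proof}
Fix a nonempty $Q\subseteq\Omega$. If $Q$ meets $E(J)$, it surely meets $C(J)$. So assume $Q\cap E(J)=\emptyset$, and put
\[
P=\{\xvec_B:(\xvec,\xvec')\in Q\},\qquad\theta=|P|/2^{|B|}.
\]
We must show that $C(J)$ meets $Q$ with probability at least $(1-\gamma)\theta$.

For each $\alpha\in P$, choose one pair $(\xvec,\xvec')\in Q$ with $\xvec_B=\alpha$, and let $e_g(\alpha)=\{\xvec_{\Gamma_g},\xvec'_{\Gamma_g}\}$ for $g\in J$. Define
\[
w_g(\alpha)=\begin{cases}
1&\text{if }|e_g(\alpha)|=1,\\
1/p_c&\text{if }|e_g(\alpha)|=2\text{ and }f_g\text{ equals }c\text{ at both points},\\
0&\text{otherwise.}
\end{cases}
\]
Given the value of $f_g$ at either point of $e_g(\alpha)$, the conditional mean of $w_g(\alpha)$ is $1$. Two different sets $e_g(\alpha)$ and $e_g(\beta)$ share at most one point. Hence
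\begin{equation}\label{eq:orth}
\Ex\,w_g(\alpha)=1,\qquad \Ex[w_g(\alpha)w_g(\beta)]=1\quad\text{if }e_g(\alpha)\ne e_g(\beta).
\end{equation}
Let $W(\alpha)=\prod_{g\in J}w_g(\alpha)$. Put $\widetilde W(\alpha)=W(\alpha)$ if
\begin{equation}\label{eq:typical}
\prod_{g\in\overline I}w_g(\alpha)\le2^{(1-\eps)b(I)}\qquad\text{for every basic }I,
\end{equation}
and $\widetilde W(\alpha)=0$ otherwise. Let $\Phi=|P|^{-1}\sum_{\alpha\in P}\widetilde W(\alpha)$. If $\Phi>0$, then one of the chosen pairs lies in $C(J)$.

\textbf{Claim 1}: $\Ex\,\Phi\ge1-\gamma/3$.

\textbf{Proof of Claim 1}: The mean of $\widetilde W(\alpha)$ is the probability of \eqref{eq:typical} under the probability measure with density $W(\alpha)$. Under this measure, the variables $\log_2w_g(\alpha)$ are independent and lie between $0$ and $\lambda$. Each of them is either identically $0$, or equals $-\log_2p_c$, where $c$ is chosen with probability $p_c$. So each has mean at most $H$. By Lemma~\ref{lem:basic}, their sum over $\overline I$ has mean at most $(1-2\eps)b(I)$ and has at most $b(I)/H$ terms. By Hoeffding's inequality, \eqref{eq:typical} fails for a given $I$ with probability at most
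\[
\exp(-2H\eps^2b(I)/\lambda^2)\le\exp(-2Hk|I|/\lambda^2).
\]
The sum over all basic $I$ is at most $(1+e^{-2Hk/\lambda^2})^{K^2}-1\le\gamma/3$.

\textbf{Claim 2}: $\Ex\,\Phi^2\le1+\gamma/(3\theta)$.

\textbf{Proof of Claim 2}: For $\alpha,\beta\in P$, let $J_{\alpha\beta}=\{g\in J:e_g(\alpha)=e_g(\beta)\}$. If this set is empty, then $\Ex[\widetilde W(\alpha)\widetilde W(\beta)]\le1$ by \eqref{eq:orth}. Otherwise, take a basic $I$ with $I\subseteq J_{\alpha\beta}\subseteq\overline I$. When $\widetilde W(\alpha)>0$, every $w_g(\alpha)$ is at least $1$ and \eqref{eq:typical} holds. Therefore
\[
\widetilde W(\alpha)\widetilde W(\beta)\le2^{(1-\eps)b(I)}\prod_{g\in J_{\alpha\beta}}w_g(\beta)\prod_{g\in J\setminus J_{\alpha\beta}}w_g(\alpha)w_g(\beta),
\]
and the right side has mean $2^{(1-\eps)b(I)}$ by \eqref{eq:orth}.

Now fix $\alpha$ and $I$. If $I\subseteq J_{\alpha\beta}$, then for each $g\in I$ the vector $\beta_{B_g}$ is the restriction of one of the at most two points of $e_g(\alpha)$. So there are at most $2^{|I|}2^{|B|-b(I)}$ such $\beta$. It follows that
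\[
\Ex\,\Phi^2\le1+\frac1\theta\sum_{I\text{ basic}}2^{|I|-\eps b(I)}
\le1+\frac{(1+2^{1-k^2})^{K^2}-1}{\theta}\le1+\frac{\gamma}{3\theta}.
\]

Finally, by the two claims and the Cauchy--Schwarz inequality,
\[
\Pr[\Phi>0]\ge\frac{(\Ex\,\Phi)^2}{\Ex\,\Phi^2}\ge\frac{(1-\gamma/3)^2\,\theta}{\theta+\gamma/3}\ge(1-\gamma/3)^3\theta\ge(1-\gamma)\theta.\qedhere
\]
\end{proof}

Observed variables take the same value in both members of a pair. For them, we can replace gates one at a time, with no limit on the number of gates.

\begin{lemma}\label{lem:linear}
Let $J$ have a $D_0$-assignment into $S$. For $g\in J$, choose independently a uniform vector $\avec_g\in\mathbb F_2^{S}$ supported on $B_g$ and a uniform bit $c_g$. Then
\[
C(\{g\})\succeq E(\{g\})\cup\{(\xvec,\xvec')\in\Omega:\avec_g\cdot\xvec_S=c_g\}.
\]
Moreover, $\rho=|J|-\operatorname{rank}(\avec_g:g\in J)$ satisfies $\Ex\,2^\rho\le2^{\gamma|J|}$.
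\end{lemma}
\begin{proof}
Again we may assume $Q\cap E(\{g\})=\emptyset$. Suppose that $\xvec_{B_g}$ takes $t$ values on $Q$, and choose one pair for each value. Since $\xvec_{B_g}=\xvec'_{B_g}$, these pairs involve $2t$ distinct entries of the truth table of $f_g$. So $C(\{g\})$ misses $Q$ with probability at most $(2p_0p_1)^t\le2^{-t}$. The set on the right misses $Q$ exactly when $(\avec_g,c_g)$ satisfies $t$ linear equations of the form $\avec_g\cdot\xvec_S+c_g=1$. These have the common solution $(\mathbf 0,1)$, so they hold with probability at least $2^{-t}$.

For the second assertion, $2^\rho$ is the number of $J'\subseteq J$ with $\sum_{g\in J'}\avec_g=\mathbf 0$. This sum is uniform among the vectors supported on $B_{J'}$. By Lemma~\ref{lem:basic},
\[
\Ex\,2^\rho=\sum_{J'\subseteq J}2^{-b(J')}\le1+\sum_{I\text{ basic}}2^{|\overline I|-b(I)}\le(1+2^{-2k^2})^{|J|}\le2^{\gamma|J|}.\qedhere
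\]
\end{proof}

A hidden variable can be pinned only once, so we want groups that use about $H$ variables per gate. The next lemma finds such a group whenever an assignment fails to exist.

\begin{lemma}\label{lem:dichotomy}
Let $J$ be a set of at most $K^2$ gates, each with at least $k^6$ inputs in a set $A$. Then $J$ has a $D$-assignment into $A$, or there are nonempty $J'\subseteq J$ and $B\subseteq A$ such that $J'$ has a $D$-assignment into $B$ and $H|J'|\ge(1-5\eps)|B|$.
\end{lemma}
\begin{proof}
Put $(J^0,A^0)=(J,A)$. We maintain that each gate of $J^t$ has at least $k^6-tL$ inputs in $A^t$. Suppose that $t\le k^2-2$ and that $J^t$ has no $D$-assignment into $A^t$.

Join a source to each gate of $J^t$ with capacity $L$, each gate to each of its inputs in $A^t$ with capacity $1$, and each variable of $A^t$ to a sink with capacity $D$. By the integral max-flow min-cut theorem, some cut has capacity less than $L|J^t|$. Let $A^{t+1}$ be the set of variables on its source side. Let $J^*$ consist of the gates of $J^t$ with fewer than $L$ inputs in $A^t\setminus A^{t+1}$. The cut has capacity at least $D|A^{t+1}|+L|J^t\setminus J^*|$, so $|J^*|>D|A^{t+1}|/L$. In particular, $J^*\ne\emptyset$. Each gate of $J^*$ has at least $k^6-(t+1)L\ge L$ inputs in $A^{t+1}$, so $|A^{t+1}|\ge L$.

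Choose $J^{t+1}\subseteq J^*$ of size $\lfloor(1-\eps)D|A^{t+1}|/L\rfloor$. Then $|J^{t+1}|\le(1-\eps)|J^t|$, and
\[
H|J^{t+1}|\ge(1-\eps)(1-3\eps-1/L)|A^{t+1}|-1\ge(1-5\eps)|A^{t+1}|>0.
\]
Since $(1-\eps)^{k^2-1}K^2<1$, this step cannot be performed for all $t\in[0,k^2-2]$. Hence some $J^t$ has a $D$-assignment into $A^t$. The first alternative holds if $t=0$, and the second holds if $t>0$.
\end{proof}

We now combine these lemmas.

\begin{proposition}\label{prop:static}
Consider a system with $|\mathcal G|\le N$ and $|U|\le N$ that satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] There is $J_1\subseteq\mathcal G$ with $H|J_1|\le|U|-7\eps N$ such that every hidden variable is an input of at most $\Lambda$ gates outside $J_1$.
\item[(b)] There is a partition $\mathcal G=J_0\cup J_1$ such that $J_0$ has a $D_0$-assignment into $S$ and $H|J_1|\le2|U|-8\eps N$.
\end{enumerate}
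Then the probability that there is no collision is at most $4\exp(-2^{-4k^7}N)$.
\end{proposition}
\begin{proof}
Under (a), put $J_0=\emptyset$. Under either condition, every hidden variable is then an input of at most $\Lambda$ gates outside $J_0\cup J_1$.

\textbf{Step 1: forming groups.} This step depends only on the input sets of the gates. Start with $A=U$ and $R=J_1$. Repeat the following as long as $|A|\ge\eps N$ and fewer than $N/K^3$ variables have been marked.

Call a gate of $R$ \emph{thin} if it has fewer than $k^6$ inputs in $A$. On average, a variable of $A$ is an input of at most $k^7$ thin gates and of at most $kK$ gates of $R$. Fewer than half of the variables exceed twice either of these bounds. So some $v\in A$ is an input of at most $2k^7$ thin gates and of at most $2kK\le K^2$ gates of $R$. Apply Lemma~\ref{lem:dichotomy} to the set $J$ of gates of $R$ that read $v$ and are not thin.
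\begin{itemize}
\item If $J$ has a $D$-assignment into $A$, put $B=\{v\}\cup B_J$, form the group $(J,B)$, and \emph{mark} $v$. Here $J$ may be empty, and $|B|\le1+2kKL\le K^2$.
\item Otherwise, form the group $(J',B)$ given by the lemma, and call it \emph{efficient}.
\end{itemize}
Remove the gates of the new group from $R$ and its variables from $A$.

Each round removes a variable, so the procedure ends with at most $N$ groups. They have disjoint sets of gates and disjoint sets of variables. Let $R^*$ be the set of gates of $\mathcal G$ that belong neither to $J_0$ nor to a group. A marked variable is an input of at most $2k^7+\Lambda\le3k^7$ gates of $R^*$. We claim that
\begin{equation}\label{eq:alt}
\text{at least $N/K^3$ variables are marked,}\qquad\text{or}\qquad H|R^*|\le|U|-\eps N.
\end{equation}
Suppose that fewer variables are marked. Then $|A|<\eps N$ at the end, and the groups of the first kind contain at most $N/K\le\eps N$ variables. So the efficient groups contain more than $|U|-2\eps N$ variables, and their total number $t$ of gates satisfies $Ht>|U|-7\eps N$. Since $t\le|J_1|$, this is impossible under (a). Under (b), it gives $H|R^*|\le H|J_1|-Ht\le|U|-\eps N$. This proves \eqref{eq:alt}.

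\textbf{Step 2: replacing gates.} The set $C(\mathcal G)$ is the intersection of the following independent sets: $C(\{g\})$ for $g\in J_0$, $C(J)$ for each group $(J,B)$, and $C(R^*)$. We keep $C(R^*)$ and replace the others independently as in Lemmas~\ref{lem:pin} and~\ref{lem:linear}. By Lemma~\ref{lem:replace}, it suffices to bound the probability that the new intersection is empty.

Choose, by a fixed rule, a maximal linearly independent subfamily of $(\avec_g:g\in J_0)$. Call a gate \emph{exceptional} if it belongs to $J_0$ but not to this subfamily, or if it belongs to a group whose coin selected $E(J)$. Let $X$ be the set of all inputs of exceptional gates. By Markov's inequality and Lemma~\ref{lem:linear}, more than $2\gamma N$ gates of $J_0$ are exceptional with probability at most $2^{-\gamma N}$. By the Chernoff bound, more than $2\gamma N$ coins select $E(J)$ with probability at most $e^{-\gamma N/3}$. Outside these two events,
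\begin{equation}\label{eq:X}
|X|\le2\gamma N(K+K^3)\le N/K^6.
\end{equation}

Condition on all the random choices made in the replacements, and assume \eqref{eq:X}. Define a state $\xvec^0$ as follows. On $S$, it solves the equations $\avec_g\cdot\xvec_S=c_g$ of the independent subfamily. On the variables of each group, it equals the vector $\xi$ of that group. Elsewhere, it is $0$. Let $\Sigma$ be the subcube of states that agree with $\xvec^0$ outside $U\setminus X$. For every $\xvec'\in\Sigma\setminus\{\xvec^0\}$, the pair $(\xvec^0,\xvec')$ lies in all the replacement sets. It remains to find such an $\xvec'$ with $F(\xvec')=F(\xvec^0)$, where $F=(f_g:g\in R^*)$. The conditioning has not changed the distribution of $F$.

\textbf{Step 3: finding the second state.} First suppose that at least $N/K^3$ variables are marked. At least $N/(2K^3)$ of them lie outside $X$. Each shares a gate of $R^*$ with at most $3k^7K<K^2$ other variables. So we can select at least $N/(2K^5)$ of them, no two of which are inputs of the same gate of $R^*$. Since $p_0^2+p_1^2\ge1/2$, flipping one selected variable in $\xvec^0$ preserves $F$ with probability at least $2^{-3k^7}$. These events involve disjoint sets of gates. Hence all of them fail with probability at most $\exp(-2^{-3k^7}N/(2K^5))$.

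Next suppose that $H|R^*|\le|U|-\eps N$. Then $|\Sigma|\ge2^{H|R^*|+\eps N/2}$. For each fixed $\xvec$, the coordinates of $F(\xvec)$ are independent and equal $1$ with probability $p$. Let $\mathcal T$ be the set of strings whose probability under this distribution is at least $2^{-H|R^*|-\eps N/4}$. Then $|\mathcal T|\le2^{H|R^*|+\eps N/4}$, and Hoeffding's inequality gives
\[
\Pr[F(\xvec)\notin\mathcal T]\le\exp(-\eps^2N/(8\lambda^2)).
\]
Call $\xvec\in\Sigma$ \emph{isolated} if no other point of $\Sigma$ has the same image under $F$. At most $|\mathcal T|$ isolated points have their image in $\mathcal T$. The distribution of $F$ is invariant under translations of the cube, so all points of $\Sigma$ are equally likely to be isolated. Therefore
\[
\Pr[\xvec^0\text{ is isolated}]\le2^{-\eps N/4}+\exp(-\eps^2N/(8\lambda^2)).
\]

In either case of \eqref{eq:alt}, Steps 2 and 3 contribute at most four error terms. Each is at most $\exp(-2^{-4k^7}N)$.
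\end{proof}

\section{Boolean networks consisting of random functions}\label{sec:fixed}
In this section, we derive lower and upper bounds on $m^*$ for a wiring that is fixed before the functions are drawn. The observation nodes may be chosen after the functions are known.

\begin{theorem}\label{thm:lower}
For every $p\in(0,1)$, there is $K_0$ such that the following holds for all $n\ge K\ge K_0$. Let $G$ be any wiring with $n$ nodes and indegree $K$, and put $\delta=21K^{-1/10}$. With probability at least $1-\exp(-4^{K^{3/4}}n)$, the $p$-random BN on $G$ satisfies
\begin{equation}\label{eq:main}
m^*\ \ge\ n-\min\left\{\nu,\ \frac{H}{2-H}(n-\nu)\right\}-\delta n\ \ge\ \left(1-\frac H2-\delta\right)n.
\end{equation}
For $p=1/2$, this reads $m^*\ge\max\{\nu,n-\nu\}-\delta n\ge(1/2-\delta)n$.
\end{theorem}
\begin{proof}
The second inequality follows by distinguishing the cases $\nu\le Hn/2$ and $\nu>Hn/2$. For the first, we take a union bound over the sets of observation nodes. To make the error probability small enough, we first find $M=2^{k^8}$ independent copies of almost the whole BN inside its truth tables.

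\textbf{Claim 1}: There are $Z\subseteq V$ with $|Z|\le2\eps n$ and $\zvec^1,\ldots,\zvec^M\in\{0,1\}^Z$ such that, for every node $i$ with $\Gamma_i\not\subseteq Z$, the restrictions of $\zvec^1,\ldots,\zvec^M$ to $\Gamma_i\cap Z$ are distinct.

\textbf{Proof of Claim 1}: Put each node in a set $Z_0$ independently with probability $\eps$, and choose $M$ independent uniform vectors in $\{0,1\}^n$. Call $i$ bad if two of the vectors agree on $\Gamma_i\cap Z_0$. This has probability at most
\[
M^2(1-\eps/2)^K\le2^{2k^8}e^{-k^9/2}\le\eps/K.
\]
Let $Z$ consist of $Z_0$ and all inputs of bad nodes. Then $\Ex|Z|\le2\eps n$. Fix an outcome with $|Z|\le2\eps n$, and restrict the vectors to $Z$. This proves the claim.

Fix $S_0\subseteq V$, and let $u=n-|S_0|$. We build a system with $N=Mn$ on $M$ disjoint copies of $V\setminus Z$. The observed variables are the copies of $S_0\setminus Z$. For each $j\in[1,M]$ and each $i$ with $\Gamma_i\not\subseteq Z$, there is a gate on the $j$-th copy of $\Gamma_i\setminus Z$. Its function is $f_i$ with the inputs in $Z$ fixed according to $\zvec^j$. By Claim 1, different gates use disjoint sets of truth table entries, so their functions are independent and $p$-random.

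The two members of a collision in this system differ in some copy $j$. Extending their $j$-th parts by $\zvec^j$ gives two distinct states of the BN that agree on $S_0$ and have the same successor. So the BN is observable from $S_0$ only if the system has no collision. We now check the hypotheses of Proposition~\ref{prop:static} in two cases.

\textbf{Case 1}: $u\ge\nu+20\eps n$. Take $J$ and $A$ from Proposition~\ref{prop:nu}(ii). Declare the copies of $A\setminus Z$ to be observed as well, which can only remove collisions. Let $J_1$ consist of the gates that come from nodes of $J$. Then
\[
|U|\ge M(u-|A|-2\eps n)\ge M(|J|+18\eps n)\ge H|J_1|+18\eps N,
\]
and condition (a) holds.

\textbf{Case 2}: $u\ge\frac{H}{2-H}(n-\nu)+20\eps n$. Here we use the following fact.

\textbf{Claim 2}: Some set $J$ of at least $\nu-u-8\eps n$ nodes has a $D_0$-assignment into $S_0\setminus Z$.

\textbf{Proof of Claim 2}: Take a set of $\Lambda\nu$ arcs as in Definition~\ref{def:nu}, and delete the at most $\Lambda(u+2\eps n)$ arcs that start outside $S_0\setminus Z$. Let $d_i\le\Lambda$ be the number of remaining arcs that end at $i$. Since $L\le\eps\Lambda$,
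\[
\sum_{i:\,d_i\ge L}d_i/\Lambda\ge\nu-u-3\eps n.
\]
Select each $i$ with $d_i\ge L$ independently with probability $(1-4\eps)d_i/\Lambda$. The expected number of selected nodes is at least $\nu-u-7\eps n$. For a selected $i$, let $B_i$ be a uniformly random $L$-subset of the starting nodes of its $d_i$ arcs.

Each remaining arc is used with probability at most $(1-4\eps)L/\Lambda$. Hence the number of sets $B_i$ containing a given node is a sum of independent indicators with mean at most $(1-4\eps)L$. Call the node overloaded if this number exceeds $D_0$. By the Chernoff bound, this has probability at most $e^{-\eps^2L/3}=e^{-k^2/3}\le\eps/K$. Discard every selected node that has an overloaded input. In expectation, at most $\eps n$ nodes are discarded, which proves the claim.

Let $J_0$ consist of the gates that come from nodes of $J$, and let $J_1$ consist of the other gates. Since $2-H\ge1$, the assumption of Case 2 gives $H(n-\nu+u)\le2u-20\eps n$. Since also $|U|\ge M(u-2\eps n)$, we obtain
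\[
H|J_1|\le MH(n-\nu+u+8\eps n)\le M(2u-12\eps n)\le2|U|-8\eps N,
\]
and condition (b) holds.

For large $K$, we have $20\eps\le\delta$. Thus every set $S_0$ that is smaller than the first bound in \eqref{eq:main} falls under Case 1 or Case 2. By Proposition~\ref{prop:static}, the probability that the BN is observable from at least one such set is at most
\[
2^n\cdot4\exp(-2^{k^8-4k^7}n)\le\exp(-4^{K^{3/4}}n).\qedhere
\]
\end{proof}

\begin{remark}
In \cite{sun}, every function is required to depend on all of its $K$ inputs. For large $K$, a $p$-random function does so with probability at least $1/2$. Conditioning on this requirement multiplies the error probability in Theorem~\ref{thm:lower} by at most $2^n$, so it remains negligible.
\end{remark}

Combining Theorem~\ref{thm:lower} with Proposition~\ref{prop:nu}(i), we obtain bounds in terms of outdegrees.

\begin{corollary}\label{cor:degree}
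Under the assumptions of Theorem~\ref{thm:lower}, and with the same probability, the following hold.
\begin{enumerate}
\item[(i)] If all outdegrees equal $K$, then $m^*\ge(1-\delta)n$.
\item[(ii)] If $p=1/2$ and all outdegrees are at most $\Delta$, then $m^*\ge(\max\{1/2,K/\Delta\}-\delta)n$.
\end{enumerate}
\end{corollary}

On the other hand, there are wirings on which many nodes can be left unobserved. For integers $d\ge K$ and $r\ge1$, define a wiring $G_{d,r}$ on $n=dr$ nodes as follows. Partition $V$ into blocks $V_1,\ldots,V_r$ of size $d$, and choose $B_j\subseteq V_j$ of size $K$. Every node of $V_{j+1}$ has input set $B_j$, where $V_{r+1}=V_1$. The maximum outdegree is $d$, and only $Kr$ nodes have outgoing arcs. Hence $\nu=Kr=Kn/d$ by Proposition~\ref{prop:nu}(i).

\begin{theorem}\label{thm:upper}
With probability at least $1-2^{-r}$, the $p$-random BN on $G_{d,r}$ satisfies
\[
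m^*\le n-\min\{\nu,\ H_2n-\nu\}+\frac{4n}{\sqrt K}+K.
\]
For $p=1/2$, this reads $m^*\le\max\{\nu,n-\nu\}+4n/\sqrt K+K$.
\end{theorem}
\begin{proof}
Put $w=\min\{K,\lfloor H_2d-K-2\sqrt K\rfloor\}$. Then
\begin{equation}\label{eq:w}
rw\ge\min\{\nu,H_2n-\nu\}-3r\sqrt K.
\end{equation}
Since $r\le n/K$, the assertion follows from $m^*\le n$ if $w\le0$. So let $w\ge1$, and fix $W_j\subseteq B_j$ of size $w$ for each $j$. Call $j$ \emph{good} if any two distinct states of $B_j$ that agree outside $W_j$ lead to different states of $V_{j+1}$.

There are at most $2^{K+w}$ such pairs, and each leads to equal states with probability $2^{-H_2d}$. So $j$ fails to be good with probability at most $2^{-2\sqrt K}$. These events are independent. Hence the probability that at least $r/\sqrt K$ indices are not good is at most $2^r2^{-2r}=2^{-r}$.

Observe all nodes except those of $W_j$ for good $j<r$. The block $V_r$ is completely observed. For $j<r$, the state of $V_j$ at time $t$ is determined by $\yvec(t)$ and the state of $V_{j+1}$ at time $t+1$. By descending induction on $j$, it is determined by $\yvec(t),\ldots,\yvec(t+r-j)$. Thus $\xvec(0)$ is determined by $\yvec(0),\ldots,\yvec(r-1)$. With probability at least $1-2^{-r}$, the number of unobserved nodes is at least
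\[
w(r-1-r/\sqrt K)\ge rw-K-r\sqrt K,
\]
and the theorem follows from \eqref{eq:w}.
\end{proof}

The role of $H_2$ in this union bound is the same as in the height of a random trie \cite{pittel}. For $p=1/2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to $o(n)$ as $K,r\to\infty$. The ratios $\nu/n=K/d$ come within $1/K$ of every number between $0$ and $1$. Taking $d=\Delta\le2K$ shows that Corollary~\ref{cor:degree}(ii) is also asymptotically tight.

\begin{corollary}\label{cor:best}
Fix $p$, and let $K\to\infty$ and $n/K\to\infty$. Then
\[
\left(1-\frac H2-o(1)\right)n\le\min_G\Ex\,m^*\le\left(1-\frac{H_2}2+o(1)\right)n,
\]
where $G$ ranges over all wirings with $n$ nodes and indegree $K$. For $p=1/2$, the minimum is $(1/2+o(1))n$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, use $G_{d,r}$ with $d=\lceil2K/H_2\rceil$ and $r=\lfloor n/d\rfloor$. Let the fewer than $d$ remaining nodes read $B_1$, and observe them. Since $H_2d-K\ge K$, Theorem~\ref{thm:upper} leaves at least $Kr-o(n)=(H_2/2-o(1))n$ nodes unobserved with probability $1-o(1)$.
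\end{proof}

\begin{remark}
Let $p=1/2$, and consider $G_{K,r}$, on which $m^*\ge(1-\delta)n$ with high probability. None of the three lower bound techniques of \cite{sun} detects this.
\begin{itemize}
\item If $f_i$ has a fraction $q_i$ of ones, the entropy bound is $\sum_i(1-H(q_i))\le\sum_i(1-2q_i)^2$. Its mean is at most $2^{-K}n$.
\item The largest number of states with a common successor is a product of $r$ factors, each of which exceeds $K$ with probability at most $2^K/K!$. Its logarithm has mean $O(n\log K/K)$.
\item The expected number of fixed points is $1$.
\end{itemize}
\end{remark}

\begin{example}
Theorem~\ref{thm:lower} becomes false if $\nu$ is replaced by $\nu_1$. Let $p=1/2$ and $n=6K$. Put $\Gamma_i=[1,K-1]\cup\{i\}$ for $i\ge K$, and $\Gamma_i=[1,K]$ for $i<K$. The loops form a perfect matching, so $\nu_1=n$. Observe the nodes $i\ge K$, and fix two distinct states of $[1,K-1]$. For each $i\ge K$, the probability that $f_i$ fails to distinguish them for some value of $x_i$ is $3/4$. So the BN is observable from $5K+1$ nodes, except with probability at most $4^K(3/4)^{5K}<0.95^K$.
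\end{example}

\section{Boolean networks with wirings adapted to the functions}\label{sec:adaptive}
In this section, the functions are drawn first. A designer then inspects them and chooses the inputs of each node, their order and signs, and the observation nodes.

\begin{theorem}\label{thm:adaptive}
Fix $p$, let $K$ be sufficiently large, and let $K\le n\le2^{2^{K^{3/4}}}$. Let $f_1,\ldots,f_n$ be independent $p$-random functions of $K$ inputs. With probability at least $1-e^{-n}$, the bounds \eqref{eq:main} hold simultaneously for all wirings.
\end{theorem}
\begin{proof}
Put $\tau=2^{K^{3/4}}$. There are at most $(2n)^{Kn}\le e^{K\tau n}$ wirings. By Theorem~\ref{thm:lower}, each violates \eqref{eq:main} with probability at most $e^{-\tau^2n}$. For large $K$, we have $\tau^2-K\tau\ge1$.
\end{proof}

Some restriction on $n$ is necessary, because a sufficiently large collection of functions can be sorted into groups that happen to be injective.

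\begin{proposition}\label{prop:huge}
Fix $K\ge2$, let $p=1/2$, and let $n\to\infty$. With probability tending to $1$, there is a wiring, depending on $f_1,\ldots,f_n$, for which $m^*\le(2\log_2K+4)n/K$.
\end{proposition}
\begin{proof}
Put $d=K+\lceil2\log_2K\rceil$ and $r=\lfloor n/d\rfloor$. Let $\mu$ be the distribution of one coordinate of a uniformly random injection $\{0,1\}^K\to\{0,1\}^d$. The truth table of this coordinate consists of $2^K$ draws without replacement from an urn with $2^{d-1}$ zeros and $2^{d-1}$ ones. Diaconis and Freedman \cite{diaconis} proved that, for an urn with $b$ balls of $c$ colours, the distributions of $a$ draws with and without replacement are at $\ell_1$ distance at most $2ca/b$. Hence
\[
\sum_f\left|\mu(f)-2^{-2^K}\right|\le4/K^2.
\]

Make a list of $r$ injections by cycling through all of them. A function $f$ occurs $(\mu(f)+o(1))n$ times among their $rd$ coordinates. With probability tending to $1$, every $f$ occurs $(2^{-2^K}+o(1))n$ times among $f_1,\ldots,f_n$. So we can assign distinct nodes to the $rd$ coordinates in such a way that all but $(2/K^2+o(1))n$ coordinates receive a node with the correct function.

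Use the $r$ resulting sets of nodes as the blocks of $G_{d,r}$, with all nodes of $V_{j+1}$ reading $B_j$ in the same order and without negations. Let the remaining nodes read $B_1$. Leave $B_j$ unobserved if $j<r$ and all nodes of $V_{j+1}$ have the correct function, and observe all other nodes. The BN is observable as in the proof of Theorem~\ref{thm:upper}. The number of observation nodes is at most
\[
(d-K)r+(2/K+o(1))n+K+d\le(2\log_2K+4)n/K.\qedhere
\]
\end{proof}

\section{Conclusion}
We studied the number of observation nodes in BNs with an arbitrary wiring of large indegree and independent random functions. Using a comparison between random functions and pinned variables, we showed that at most about $H(p)n/2$ nodes can be left unobserved, which is half of what the entropy argument allows. For uniformly random functions, we obtained the lower bound $\max\{\nu,n-\nu\}-o(n)$ and wirings that attain it. As $K\to\infty$ and $n/K\to\infty$, the best wiring therefore needs $(1/2+o(1))n$ observation nodes, and regular wirings need $(1-o(1))n$. BNs of large indegree that are observable from few nodes, such as those in \cite{sun,sun2}, owe this property to their special functions. No choice of wiring made in advance provides it for typical functions.

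Several questions remain open. For $p\ne1/2$, we have only located the best case fraction between $1-H(p)/2$ and $1-H_2(p)/2$; we expect the latter to be the true value. Our error term has not been optimized, and the lower bounds say nothing about small indegrees such as $K=2$ or $K=3$. Finally, our proofs use the independence of the functions at different nodes, so they do not cover BNs in which all nodes share one random function.

\begin{thebibliography}{99}
\bibitem{diaconis} P. Diaconis and D. Freedman, Finite exchangeable sequences, \emph{Annals of Probability} 8 (1980), 745--764.

\bibitem{gadouleau} M. Gadouleau, Maximum rank and periodic rank of finite dynamical systems, arXiv:1512.01448.

\bibitem{guo} S. Guo, P. Liu, W.-K. Ching and T. Akutsu, On the distribution of successor states in Boolean threshold networks, \emph{IEEE Transactions on Neural Networks and Learning Systems} 33 (2022).

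\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{Journal of the American Statistical Association} 58 (1963), 13--30.

\bibitem{kauffman} S. A. Kauffman, Metabolic stability and epigenesis in randomly constructed genetic nets, \emph{Journal of Theoretical Biology} 22 (1969), 437--467.

\bibitem{kleitman} D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, \emph{Discrete Mathematics} 41 (1982), 167--172.

\bibitem{laschov} D. Laschov, M. Margaliot and G. Even, Observability of Boolean networks: A graph-theoretic approach, \emph{Automatica} 49 (2013), 2351--2362.

\bibitem{lin} C.-T. Lin, Structural controllability, \emph{IEEE Transactions on Automatic Control} 19 (1974), 201--208.

\bibitem{liu} Y.-Y. Liu, J.-J. Slotine and A.-L. Barab\'asi, Controllability of complex networks, \emph{Nature} 473 (2011), 167--173.

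\bibitem{mcdiarmid} C. McDiarmid, General percolation and random graphs, \emph{Advances in Applied Probability} 13 (1981), 40--60.

\bibitem{pittel} B. Pittel, Asymptotical growth of a class of random trees, \emph{Annals of Probability} 13 (1985), 414--427.

\bibitem{sun} L. Sun, W.-K. Ching and T. Akutsu, On the number of observation nodes in Boolean networks, arXiv:2407.18560.

\bibitem{sun2} L. Sun, W.-K. Ching and T. Akutsu, On the number of observation nodes in recurrent neural networks with linear threshold and ReLU functions, arXiv:2608.29650.

\bibitem{weiss1} E. Weiss and M. Margaliot, A polynomial-time algorithm for solving the minimal observability problem in conjunctive Boolean networks, arXiv:1706.04072.

\bibitem{weiss2} E. Weiss and M. Margaliot, Output selection and observer design for Boolean control networks: A sub-optimal polynomial-complexity algorithm, arXiv:1807.07864.
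\end{thebibliography}

\end{document}
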